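\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of Barrier Optimality\\ under a Reduced-Form Liquidation Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distressed firm may be wound up at a surplus-dependent rate, and may be barred from paying dividends until it regains a solvency level. Avanzi, Wong and Zhu (2026) proved that a barrier strategy maximises the shareholder value of such a firm. The surplus is a non-degenerate diffusion with zone-wise Lipschitz coefficients. Where dividends are allowed, the liquidation rate vanishes and the slope of the drift stays below the discount rate by a fixed margin. We give a short proof of their theorem under the same assumptions. We follow one solution of a linear differential equation to the first point, at or above the solvency level, where its second derivative is non-negative, and continue along its tangent. One elementary inequality for concave functions shows both that this point exists and that the continuation is a supersolution. A single application of It\^o's formula completes the proof. The argument never differentiates the drift, treats binding and slack solvency constraints together, and bounds the optimal barrier explicitly.
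\end{abstract}

\section{Introduction}

\subsection{Background and motivation}

Cash paid to shareholders is no longer available to absorb losses. Since \citet{deF57}, the usual way to weigh the one against the other has been to maximise the expected present value of the dividends paid during the life of the firm. In the classical model that life ends when the surplus first hits a fixed level.

\citet{AWZ26}, henceforth AWZ, allow for gradual failure and for prudential regulation. Three levels $a_0<a_d\le a_s$ govern their model. The firm is closed at once if its surplus reaches $a_0$. In the \textit{distress zone} $(a_0,a_d)$ it is closed at a surplus-dependent rate $\omega$. In the \textit{regulated zone} $[a_d,a_s)$ it faces no such hazard, but it may pay dividends only in the \textit{unregulated zone} $[a_s,\infty)$. Drift and volatility may jump from one zone to the next.

The main theorem of AWZ (their Theorem~3.3) assumes that the slope of the drift in the unregulated zone is bounded by a constant smaller than the discount rate. It states that it is then optimal to pay out everything above a specified barrier $b^*\ge a_s$. Their comparison of regulatory designs rests on this result. In this paper we show that it follows from a simple geometric fact: as one moves right along an increasing concave curve that lies above the axis, the point where the tangent meets the axis moves left.

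\subsection{Related literature}

Two bodies of work bear on the proof.

\textbf{Dividend barriers for general diffusions.}
The growth condition on the drift, and the location of the barrier at an inflection point of an increasing solution $g$ of the valuation equation, go back to \citet{SLG84}. The classical argument differentiates the equation to show that $g''$ changes sign at most once. \citet{AV06} work with the drift net of discounting. \citet{Pau03} adds a solvency constraint, and \citet{BE08} give a shorter treatment of the constrained choice of barrier, assuming that the first-order condition has a unique root.

The closest short argument that we know is that of \citet{Saa26}. For locally Lipschitz coefficients, with neither a liquidation intensity nor a solvency constraint, his Theorem~3.3 characterises when a given barrier is optimal. Its condition~(c) already involves $g$ only up to the barrier. To produce such a barrier, his Corollary~3.5 takes a continuously differentiable drift whose net appreciation rate is single-peaked. It then establishes the single sign change of $g''$, using the scale density and two auxiliary functions.

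\textbf{Liquidation at a state-dependent rate.}
This mechanism was brought into the dividend problem by \citet{AGS11}. \citet{BER26} treat Brownian motion with a step intensity and show that a single barrier can fail to be optimal if dividends are allowed in the distress zone. The ordering $a_d\le a_s$ therefore matters. The only earlier proof that we know for the three-zone model is that of AWZ. It matches five fundamental solutions, applies It\^o's formula twice, proves finiteness of $b^*$ and concavity by two separate contradiction arguments, and distinguishes $b^*>a_s$ from $b^*=a_s$.

\subsection{Statement of contributions}

We prove the theorem of AWZ under their assumptions, restated as (A1)--(A3) below, and use none of their results. The savings are as follows.

\textbf{Concavity by construction.}
All barrier values are built from one function $g$, and $b^*$ is the first point of $[a_s,\infty)$ at which $g''\ge0$. The candidate value function is therefore concave on the unregulated zone by its definition. This removes the concavity lemma of AWZ and the sign-change lemma of the classical approach. We use nothing about $g''$ beyond $b^*$.

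\textbf{One inequality for the remaining analysis.}
Lemma~\ref{lem:tangent} shows both that $b^*$ is finite and that the candidate is a supersolution above $b^*$. It sharpens and merges two estimates that AWZ make separately, in the proofs of their Lemma~3.4 and Theorem~3.3. It needs no scale function, no derivative of the drift and no case distinction, and it gives an explicit bound on $b^*$.

\textbf{One stochastic identity.}
A single identity evaluates every barrier strategy and bounds every other strategy. This is the classical verification method, and we claim no novelty for it; compare Lemmas~3.1 and~3.2 of \citet{Saa26}.

\subsection{Paper structure}

Section~\ref{sec:model} sets out the model, Section~\ref{sec:value} states the lemmas and the theorem, and Section~\ref{sec:conclusion} sums up. Appendix~\ref{app:proofs} contains the proofs. Appendix~\ref{app:exist} checks two existence statements that AWZ take as given.

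\section{Mathematical formulation}\label{sec:model}

Let $W$ be a Brownian motion for a filtration $\{\mathcal F_t\}$ satisfying the usual conditions, and let $\delta>0$ be the discount rate. If $D_t$ is the total dividend paid by time $t$, the surplus $R=R^D$ satisfies
\begin{equation}\label{eq:sde}
dR_t=\mu(R_{t-})\,dt+\sigma(R_{t-})\,dW_t-dD_t,\qquad R_{0-}=x>a_0,
\end{equation}
up to $\tau=\inf\{t\ge0:R_t=a_0\}$. We assume throughout:
\begin{itemize}
\item[(A1)] $\mu$ and $\sigma$ are Lipschitz on each of the three zones, and $\sigma$ is strictly positive.
\item[(A2)] $\omega$ is continuous, non-negative and non-increasing on $(a_0,a_d)$, and is zero on $[a_d,\infty)$.
\item[(A3)] For some $r<\delta$, we have $\mu(y)-\mu(x)\le r(y-x)$ whenever $a_s\le x\le y$.
\end{itemize}
Positivity in (A1) includes the limits of $\sigma$ at the end points of the zones, as the initial value problems of AWZ presuppose. Condition (A3) is their condition $\sup_{[a_s,\infty)}\mu'<\delta$ in integrated form.

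\begin{definition}\label{def:adm}
The set $\Pi$ of admissible strategies consists of the non-decreasing, c\`adl\`ag, predictable processes $D$, with $D_{0-}=0$, for which \eqref{eq:sde} has a solution and $R_t\ge a_s$ for $dD$-almost every $t$.
\end{definition}

In words, nothing is paid below $a_s$, and no lump sum takes the surplus below $a_s$. This is Definition~2.1 of AWZ, with their bound on a lump sum read as the excess over $a_s$ just before payment, as their barrier strategies require.

Let $\xi$ be a unit exponential variable independent of $\mathcal F_\infty$. The liquidation time, the value of a strategy and the shareholder value are
\[
T=\tau\wedge\inf\Big\{t:\int_0^t\omega(R_u)\,du\ge\xi\Big\},\qquad
\mathcal P_D(x)=\E_x\int_{[0,T)}e^{-\delta t}\,dD_t,\qquad
V(x)=\sup_{D\in\Pi}\mathcal P_D(x).
\]
Almost surely no lump sum is paid at $T$, so the end point of the integral is immaterial. All values are zero for $x\le a_0$. The following standard step turns liquidation into additional discounting; our proof is that of \citet[Lemma~2.1]{BER26}.

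\begin{proposition}\label{prop:cox}
Put $Z_t=\exp\big(-\int_0^t(\delta+\omega(R_u))\,du\big)$. Then $\mathcal P_D(x)=\E_x\int_{[0,\tau)}Z_t\,dD_t$ for every $D\in\Pi$.
\end{proposition}

\section{Optimal shareholder value}\label{sec:value}

\begin{definition}[Barrier strategy]
For $b\ge a_s$, the strategy $D^b$ pays $(x-b)^+$ at time zero. Afterwards it is continuous, keeps $R\le b$, and increases only when $R=b$.
\end{definition}

Write $\A f=\frac12\sigma^2f''+\mu f'-(\delta+\omega)f$.

\begin{definition}\label{def:g}
Let $g\in C^1(a_0,\infty)$ be a solution of $\A g=0$, twice continuously differentiable except at $a_d$ and $a_s$, which is positive near $a_0$ and has $g(a_0+)=0$.
\end{definition}

For bounded $\omega$, take the solution of this linear equation with $g(a_0)=0$ and $g'(a_0)=1$, as AWZ do. Appendix~\ref{app:exist} supplies $g$ for unbounded $\omega$ as well.

\begin{lemma}\label{lem:pos}
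Both $g$ and $g'$ are strictly positive on $(a_0,\infty)$.
\end{lemma}

The candidate for the value of $D^b$ is $g$, scaled to have unit slope at $b$ and continued along its tangent:
\begin{equation}\label{eq:F}
F_b(x)=\begin{cases}
g(x)/g'(b), & a_0<x\le b,\\
g(b)/g'(b)+x-b, & x>b.
\end{cases}
\end{equation}
The derivative $F_b'$ is locally Lipschitz. At the exceptional points $a_d$, $a_s$ and $b$ we define $F_b''$ by the equation $\A F_b=0$, which then holds on all of $(a_0,b]$.

For a function $f$ with $f'>0$, put
\[
k_f=\delta\,\frac{f}{f'}-\mu .
\]
This quantity has two roles on $(a_s,\infty)$, where $\omega=0$:
\begin{equation}\label{eq:roles}
\tfrac12\sigma^2g''=g'\,k_g,\qquad\text{and}\qquad \A f=-f'\,k_f\quad\text{wherever $f$ is affine.}
\end{equation}
We define the barrier, with $\inf\emptyset=\infty$, by
\begin{equation}\label{eq:bstar}
b^*=\inf\{b\ge a_s:\ k_g(b)\ge0\}.
\end{equation}
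The next lemma is the only place where (A3) enters.

\begin{lemma}\label{lem:tangent}
Let $f$ be $C^1$ and concave on an interval $J\subset[a_s,\infty)$, with $f>0$ and $f'>0$. Then
\[
k_f(y)\ge k_f(x)+(\delta-r)(y-x)\qquad\text{for all $x\le y$ in $J$.}
\]
\end{lemma}

So along a concave curve, $k_f$ must reach zero and can never fall back. By \eqref{eq:roles}, the first fact makes the barrier finite, and the second makes the tangent beyond it a supersolution.

\begin{lemma}\label{lem:barrier}
The barrier satisfies
\begin{equation}\label{eq:bound}
a_s\le b^*\le a_s+\frac{\big(\mu(a_s)-\delta g(a_s)/g'(a_s)\big)^+}{\delta-r}<\infty .
\end{equation}
On $[a_s,\infty)$ the function $F_{b^*}$ is concave and $F_{b^*}'\ge1$. On $(a_0,\infty)$ we have $\A F_{b^*}\le0$.
\end{lemma}

\begin{theorem}[Avanzi, Wong and Zhu]\label{thm:main}
Assume \textup{(A1)--(A3)}. Then $\mathcal P_{D^b}=F_b$ on $(a_0,\infty)$ for every $b\ge a_s$, and $V=F_{b^*}$ there. In particular, the barrier strategy $D^{b^*}$ is optimal for every initial surplus, and $V$ is concave on $[a_s,\infty)$.
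\end{theorem}

To compute the solution, one integrates $\A g=0$ upwards and stops at the first point of $[a_s,\infty)$ where $\delta g\ge\mu g'$. By \eqref{eq:bound}, this happens no later than $a_s+\mu(a_s)^+/(\delta-r)$, a level known before any equation is solved.

\begin{remark}[Agreement with AWZ]
In terms of the functions $g_1,\dots,g_5$ of AWZ, we may take $g=g_1$ on $(a_0,a_d]$. Then $g=g(a_d)g_2+g'(a_d)g_3$ on $[a_d,a_s]$ and $g=g(a_s)g_4+g'(a_s)g_5$ on $[a_s,\infty)$. The quotient in their definition (3.28) of the barrier is thus $g(b)/g'(b)$, so their barrier is \eqref{eq:bstar}.

Their alternative formula (3.29) amounts to $b^\circ=\inf\{b>a_s:k_g(b)\ge0\}$, and this is the same number. Indeed $b^\circ\ge b^*$. If $b^\circ>b^*$, then $k_g<0$ on $(b^*,b^\circ)$, so $g$ is concave on $[b^*,b^\circ)$. Lemma~\ref{lem:tangent} then gives $k_g\ge k_g(b^*)\ge0$ there, a contradiction.
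\end{remark}

\begin{remark}[Coinciding thresholds]
We never require $a_d<a_s$. Theorem~\ref{thm:main} therefore also covers the two-region model of Section~5 of AWZ.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Under (A1)--(A3), barrier optimality in the three-zone model reduces to a tangent inequality and one use of It\^o's formula. The proof also shows why the lower zones cause no difficulty. On $[a_s,\infty)$, the function $g$ is determined up to scale by the ratio $g(a_s)/g'(a_s)$. The liquidation intensity and the dynamics below the solvency level affect the optimal barrier only through this one positive number.

\appendix

\section{Proofs}\label{app:proofs}

We use the following form of It\^o's formula \citep[Section~IV.7]{Pro05}. For a real semimartingale and a $C^1$ function $f$ with locally absolutely continuous derivative, the usual formula holds with any Borel version of $f''$.

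\medskip
\noindent\textbf{Proof of Proposition~\ref{prop:cox}.}
We have $\mathbb P(T>t\mid\mathcal F_\infty)=\mathbf 1_{\{t<\tau\}}\exp\big(-\int_0^t\omega(R_u)\,du\big)$. Integrate against $e^{-\delta t}\,dD_t$ and apply Tonelli's theorem. \hfill$\square$

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:pos}.}
There are points arbitrarily close to $a_0$ at which $g>0$ and $g'>0$. Suppose that $g'$ has a first zero $z$ after such a point. Then $g(z)>0$, so $\frac12\sigma^2g''\ge\delta g-\mu g'>0$ just left of $z$. Thus $g'$ is positive and increasing there, and cannot vanish at $z$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:tangent}.}
Concavity gives $f(y)\ge f(x)+(y-x)f'(y)$ and $f'(y)\le f'(x)$. Hence
\[
\frac{f(y)}{f'(y)}\ge\frac{f(x)}{f'(x)}+(y-x).
\]
Multiply by $\delta$ and use (A3). \hfill$\square$

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:barrier}.}
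Let $G$ equal $g$ up to $b^*$ and its tangent thereafter, with $G=g$ if $b^*=\infty$. On $[a_s,b^*)$ we have $k_G=k_g<0$ by \eqref{eq:bstar}. By \eqref{eq:roles}, $G$ is therefore concave on $[a_s,\infty)$, and Lemma~\ref{lem:tangent} applies to it.

For $a_s\le y<b^*$ it gives $0>k_G(y)\ge k_g(a_s)+(\delta-r)(y-a_s)$, which proves \eqref{eq:bound}. For $y>b^*$ it gives $k_G(y)\ge k_g(b^*)\ge0$, where the last inequality holds by continuity. So $\A G(y)\le0$ by \eqref{eq:roles}.

Finally, $F_{b^*}=G/g'(b^*)$. This function is concave on $[a_s,\infty)$ with eventual slope $1$, so $F_{b^*}'\ge1$ there. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
Fix $x>a_0$, $b\ge a_s$ and $D\in\Pi$, and write $F=F_b$. Take $n$ so large that $I_n=(a_0+1/n,n)$ contains $x$, $a_s$ and $b$. Let $\tau_n$ be the smaller of $n$ and the first exit time of $R$ from $I_n$. Jumps of $R$ are downward and land in $[a_s,\infty)$. Hence $R$ stays in $\overline{I_n}$ on $[0,\tau_n]$, and $[0,\tau_n]\uparrow[0,\tau)$.

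Let $p_t=\int_0^1F'(R_t+\theta\,\Delta D_t)\,d\theta$ be the mean slope of $F$ over $[R_t,R_{t-}]$. Then $F(R_t)-F(R_{t-})=-p_t\,\Delta D_t$, and $p_t=F'(R_t)$ when there is no jump. On $[0,\tau_n]$, It\^o's formula therefore reads
\[
d\big(Z_tF(R_t)\big)=Z_t\big[\A F(R_t)\,dt+(\sigma F')(R_{t-})\,dW_t-p_t\,dD_t\big].
\]
The functions $F$, $\A F$ and $\sigma F'$ are bounded on $\overline{I_n}$, and $\tau_n\le n$. Taking expectations gives
\begin{equation}\label{eq:identity}
F(x)=\E_x\int_{[0,\tau_n]}Z_t\,p_t\,dD_t
-\E_x\int_0^{\tau_n}Z_t\,\A F(R_t)\,dt
+\E_x\big[Z_{\tau_n}F(R_{\tau_n})\big].
\end{equation}

First take $D=D^b$. Payments occur only in $[b,\infty)$, so $p=1$ $dD$-almost everywhere. Since $R\le b$, the middle term of \eqref{eq:identity} vanishes. Either $R_{\tau_n}=a_0+1/n$ or $\tau_n=n$, so the last term lies between $0$ and $F(a_0+1/n)+e^{-\delta n}F(b)$, which tends to $0$. Monotone convergence and Proposition~\ref{prop:cox} give $F_b(x)=\mathcal P_{D^b}(x)$.

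Now take $b=b^*$ and any $D\in\Pi$. Payments occur only in $[a_s,\infty)$, so $p\ge1$ $dD$-almost everywhere by Lemma~\ref{lem:barrier}. Also $\A F\le0$ and $F\ge0$. Hence \eqref{eq:identity} gives $F_{b^*}(x)\ge\E_x\int_{[0,\tau_n]}Z_t\,dD_t$, and the right-hand side increases to $\mathcal P_D(x)$.

Thus $V\le F_{b^*}=\mathcal P_{D^{b^*}}\le V$. Concavity is part of Lemma~\ref{lem:barrier}. \hfill$\square$

\section{Existence of $D^b$ and of $g$}\label{app:exist}

The statement of the theorem in AWZ presupposes both objects. We record the standard constructions for completeness.

\medskip
\noindent\textbf{The barrier strategy.}
We need two classical facts.
\begin{itemize}
\item[(i)] A one-dimensional stochastic differential equation with bounded Borel coefficients has a unique strong solution if its volatility is bounded away from zero and has locally bounded variation. This is the uniqueness theorem of \citet{Nak72}, combined with weak existence and the Yamada--Watanabe theorem.
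\item[(ii)] An equation with Lipschitz coefficients on a half-line, reflected at the end point, has a unique strong solution \citep{Sko61}.
\end{itemize}
Choose $a_0<c<c'<b$ such that $[c,b)$ lies within one zone. Starting from $x\wedge b$, alternate between the reflected solution (ii), run until it is at or below $c$, and the unreflected solution (i), run until it reaches $c'$ or $a_0$. The passages from $c'$ to $c$ take independent, identically distributed, positive times, so the switching times do not accumulate. The coefficients at the single point $b$ are irrelevant, because the occupation times formula shows that the process spends no Lebesgue time there. The reflection term, plus the initial payment, is $D^b$. It is adapted and continuous after that payment, so it is admissible.

\medskip
\noindent\textbf{The function $g$ for unbounded $\omega$.}
We use reduction of order. Put $s(x)=\exp\big(-\int_{a_d}^x2\mu/\sigma^2\big)$, which is bounded near $a_0$. The equation $\A f=0$ becomes $(f'/s)'=2(\delta+\omega)f/(\sigma^2s)$. Let $\varphi$ solve it on $(a_0,\infty)$ with $\varphi(a_d)=1$ and $\varphi'(a_d)=0$. Since $\varphi'/s$ increases while $\varphi>0$, we have $\varphi\ge1$ everywhere, and $\varphi$ decreases on $(a_0,a_d]$. Then
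\[
g(x)=\varphi(x)\int_{a_0}^x\frac{s(y)}{\varphi(y)^2}\,dy
\]
is a positive solution. For $x\le a_d$ it satisfies $g(x)\le\int_{a_0}^xs(y)\,dy$, so $g(a_0+)=0$, as Definition~\ref{def:g} requires.

\end{document}
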